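# Thermal Noise and Loss Limited Private Communication: The High-Loss Capacity of the Passive Bosonic Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob are connected by a beam splitter of transmissivity $\eta$ and by a noiseless public channel. The unused input port carries thermal light with $n_{\rm th}$ photons per mode. A passive Eve, with unlimited quantum resources, holds the other output port but not the purification of the thermal light. For every fixed $n_{\rm th}>0$, we determine the secret-key capacity at unlimited input power to first order as $\eta\to0$. It is $\eta(2n_{\rm th}+1)/(n_{\rm th}+1)$ nats per mode. If Alice sends only classically modulated laser light, it is $\eta(2n_{\rm th}+\frac12)/(n_{\rm th}+1)$. Both converses allow adaptive inputs, two-way discussion, and arbitrary quantum receivers with memory. Both rates are achieved by heterodyne detection and public feedback from Bob alone. Nonclassical light is therefore necessary for the high-loss capacity at every positive temperature.

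## I. Introduction

Ding and Guha [1] studied private communication over a thermal bosonic wiretap channel with public feedback. They showed that a little noise in Eve's copy of one round of feedback lets laser light achieve a rate that diverges with the input power. They contrasted this with the loss limit $-\ln(1-\eta)$ that holds when Eve hears the feedback perfectly [2], [3]. (Logarithms are natural throughout.)

That limit concerns a vacuum environment and arbitrary quantum transmitters. It does not tell us the loss limit of the thermal channel in [1], or the loss limit of laser light. We find both, to first order in $\eta$, at every positive temperature.

Existing converses do not settle these questions. The pure-loss capacity is now known even at finite energy [4]. Results for thermal loss [3], [5] give Eve the purification of the environment, and the capacity is then zero for $\eta\le n_{\rm th}/(n_{\rm th}+1)$. The closest work with a restricted Eve is that of Pan et al. [6], where she misses part of the lost light and the bounds do not meet. Kochman, Wang and Wornell [7] prove a converse for coherent states, with Bob confined to direct detection. Even in the classical analogue of our channel, Maurer's bound $I(X;Y|Z)$ [8] is infinite, because the same noise reaches Bob and Eve with opposite signs.

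The protocols we use are known [11]–[13]. Our contribution is the two converses. For arbitrary light, we compare the quantum protocol with a tilted classical experiment. For laser light, we construct a quantum predictor of Bob's data that works against every measurement he can make. We borrow two classical ideas: changing the eavesdropper at a computable price, from Gohari and Anantharam [9], and comparing with a conditionally independent law, from Tyagi and Watanabe [10].

## II. Main Result

The channel is that of [1]:
$$\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat f,\qquad \hat e=\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat f. \tag{1}$$
The mode $\hat f$ is thermal with mean photon number $n_{\rm th}$. Bob receives $\hat b$ and Eve receives $\hat e$.

We write $\rho_{\rm th}(\alpha,\bar n)$ for a thermal state displaced by $\alpha$, and $g(x)=(x+1)\ln(x+1)-x\ln x$. Vector arguments denote tensor products. The law $\mathcal{CN}(0,v)$ has independent circular complex Gaussian coordinates of variance $v$, and its density is $\gamma_v$.

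A protocol starts from a product state and uses the channel $n$ times. Before, between and after these uses, Alice and Bob apply arbitrary local instruments and exchange public messages in both directions. The number of messages, their alphabets and the mean input photon number are finite, but no bound is imposed on them. Eve holds all her modes $E$ and the transcript $F$.

Alice outputs $L$ and Bob outputs $K$, each with $M=\lceil e^{nR}\rceil$ possible values. The rate $R$ is achievable if $\Pr[K\ne L]\to0$ and $\ln M-H(L|EF)=o(n)$. For uniform $L$, this is the weak privacy criterion of [1]. By Fano's inequality,
$$H(K|EF)-H(K|L)\ge \ln M-o(n). \tag{2}$$
Let $C$ be the supremum of the achievable rates.

In a *laser protocol*, Alice holds a classical random variable $X$ and sends coherent states. Their amplitudes, her public messages and $L$ are functions of $X$ and the transcript so far. Bob remains unrestricted. Let $C_{\rm las}$ be the corresponding capacity.

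**Theorem 1.** *Fix $n_{\rm th}>0$. For the channel (1) in the model above, as $\eta\to0$,*
$$C=\frac{2n_{\rm th}+1}{n_{\rm th}+1}\,\eta+O(\eta^{5/4}),\qquad C_{\rm las}=\frac{2n_{\rm th}+\frac12}{n_{\rm th}+1}\,\eta+O(\eta^{3/2}).$$
*The same expansions hold for sending a uniform private message when the public channel runs only from Bob to Alice.*

*Proof.* The proof uses three lemmas, which are proved in the appendices.

**Normal Form:** For $r,b>0$ and $c\ge0$, put $N=b/r$ and $\epsilon=c/N$. Define the channel $\mathcal N(r,b,c)$ as follows. A beam splitter with a vacuum port acts as
$$V|\sqrt{1+r}\,\alpha\rangle=|\sqrt r\,\alpha\rangle_B|\alpha\rangle_E .$$
Then $B$ is displaced by $\sqrt r\,\zeta$ and $E$ by $-\epsilon\zeta$, where $\zeta\sim\mathcal{CN}(0,N)$ is known to nobody.

A thermal state is a Gaussian mixture of coherent states. Hence (1) is the case
$$r=\frac{\eta}{1-\eta},\qquad b=c=(1-\eta)n_{\rm th}.$$
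It suffices to show that, as $r\to0$,
$$C=\frac{1+2c}{1+b}\,r+O(r^{5/4}),\qquad C_{\rm las}=\frac{\frac12+2c}{1+b}\,r+O(r^{3/2}), \tag{3}$$
uniformly on compact subsets of $\{b>0,\ c\ge0\}$.

We will repeatedly use that the quantum-limited amplifier of gain $G$ maps $|\beta\rangle$ to $\rho_{\rm th}(\sqrt G\beta,G-1)$.

**Achievability:** Suppose the parties share independent copies of a state in which Bob's system $Y$ is classical, and Alice and Eve hold $A'$ and $E$. The Devetak–Winter theorem [11] gives the key rate $I(Y;A')-I(Y;E)$, with trace-distance secrecy and one public message from Bob. As in [6], [12], we apply it to a finely quantized heterodyne outcome.

Alice either sends half of a two-mode squeezed vacuum and keeps the other half $A'$, or sends Gaussian-modulated coherent states. In both cases the input is thermal, with $N_S$ photons. For computing the state of Bob and Eve we may therefore take $\alpha\sim\mathcal{CN}(0,N_S/(1+r))$. Bob's rescaled outcome $Y$ is $\alpha+\zeta$ plus noise of variance $1/r$.

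Put $x=(1+b)/r$ and let $N_S\to\infty$. Given $Y$, Eve's state is displaced thermal, with photon number
$$\operatorname{Var}(\alpha-\epsilon\zeta\mid Y)\to(1+\epsilon)^2N+1/r=x+2c+\epsilon c .$$
The state of $A'$ given $Y$ is displaced thermal, with photon number
$$N_S-\frac{rN_S(N_S+1)}{rN_S+(1+r)(1+b)}\to x+b.$$
Since $g(x)=1+\ln(x+\frac12)+O(x^{-2})$, we obtain
$$C\ge\ln(1+r)+g(x+2c+\epsilon c)-g(x+b)=\frac{1+2c}{1+b}\,r+O(r^2),$$
$$C_{\rm las}\ge g(x+2c+\epsilon c)-1-\ln x=\frac{\frac12+2c}{1+b}\,r+O(r^2).$$

To send a message, Alice uses the key as a one-time pad. Bright coherent states carry the ciphertext in an arbitrarily small fraction of extra modes, so no forward public channel is needed. Conversely, a uniform private message is a key. It remains to prove the upper bounds in (3).

**Noise Analysis:** Bob sees $\zeta$ only through a coherent state, which limits how well it can be estimated. We need a form of this limit that survives a change of measure. The case $D=0$ is the known optimality of heterodyne detection [14].

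**Lemma 1.** *Let $\zeta\sim\mathcal{CN}(0,N)$ in $\mathbb C^n$, let $S$ be the outcome of any measurement on $|\sqrt s\,\zeta\rangle$, and let $\mu$ be their joint law. If $D=D(P\|\mu)<\infty$, then*
$$\mathbb E_P\big|\mathbb E_P[\zeta|S]\big|^2\le\Big(N\sqrt{\frac{ns}{1+sN}}+\sqrt{ND}\Big)^2 .$$

We use this to replace Eve by an eavesdropper whose noise is independent of Bob's. Let $\mu$ be a law under which $\zeta\sim\mathcal{CN}(0,N)$ and $(\alpha,F,K)$ is the outcome of a measurement on $|\sqrt r\,\zeta\rangle$. Let $D(P\|\mu)\le n\delta$.

Fix $\nu_1>0$, and put $\nu_2=c+\nu_1$ and $\nu=\nu_1+\nu_2$. Extend both laws by independent vectors $w_i\sim\mathcal{CN}(0,\nu_i)$, and set
$$Z=\alpha-\epsilon\zeta,\quad W_1=w_1-\epsilon\zeta,\quad W_2=w_2+\epsilon\zeta,\quad J=\alpha+w_1+w_2 .$$
Adding $w_1$ to $Z$ gives $\alpha+W_1$. Adding $W_2$ to the result gives $J$. Data processing and the chain rule therefore yield
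$$H_P(K|ZF)\le H_P(K|JF)+I_P(W_2;S_1),\qquad S_1=(\alpha,F,K,W_1).$$
The same holds if $Z$ and $J$ are held as the coherent states $|Z\rangle$ and $|J\rangle$, with displacements in place of additions.

If $c=0$, the last term vanishes. Otherwise, let $O_u$ denote $\zeta$ plus independent $\mathcal{CN}(0,1/u)$ noise. The I-MMSE identity [15] states that $\frac{d}{du}I(\zeta;O_u)=\operatorname{mmse}(\zeta|O_u)$ whenever $\zeta$ has finite second moment. Thus
$$I_P(W_2;S_1)=\int_0^{\epsilon^2/\nu_2}\big[\operatorname{mmse}_P(\zeta|O_u)-\operatorname{mmse}_P(\zeta|S_1,O_u)\big]du\le\frac{c}{N^2}\,\mathbb E_P\big|\mathbb E_P[\zeta|S_1,W_2]\big|^2 .$$

Under $\mu$, the pair $(S_1,W_2)$ can be obtained by measuring $|\sqrt s\,\zeta\rangle$ with $s=r+2\epsilon^2/\nu_1$: split off two beams and heterodyne them to produce $W_1$ and $W_2$. Lemma 1 and $sN\ge b$ now give
$$H_P(K|ZF)\le H_P(K|JF)+n\Delta(\delta),\qquad \Delta(\delta)=c\left(\sqrt{\frac{r+2\epsilon^2/\nu_1}{1+b}}+\sqrt{\frac\delta N}\right)^2. \tag{4}$$

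**Privacy Analysis for Arbitrary Light:** Fix a transcript $f$ and outputs $l,k$. Alice's operations compose to a positive operator $\rho_{fl}$ on the $n$ input modes. Bob's compose to an effect $0\le\Pi_{fk}\le1$ on the $n$ output modes. These operators do not depend on the channel.

Run the same protocol over a substitute channel. It heterodynes each input, with outcome $\sqrt{1+r}\,\alpha_i$, and hands Bob $|\sqrt r(\alpha_i+\zeta_i)\rangle$. The resulting probability density is
$$\mu(f,l,k,\alpha,\zeta)=Q_{fl}(\alpha)\,\gamma_N(\zeta)\,\langle\sqrt r(\alpha+\zeta)|\Pi_{fk}|\sqrt r(\alpha+\zeta)\rangle,$$
where
$$Q_{fl}(\alpha)=\Big(\frac{1+r}{\pi}\Big)^n\langle\sqrt{1+r}\,\alpha|\rho_{fl}|\sqrt{1+r}\,\alpha\rangle .$$
Under $\mu$, the record $(\alpha,F,K)$ is the outcome of a measurement on $|\sqrt r\,\zeta\rangle$, with both laboratories counted as the apparatus. Here $Z=\alpha-\epsilon\zeta$ is a classical variable.

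The protocol may fail on the substitute channel. A tilt of $\mu$ nevertheless controls its true performance.

**Lemma 2.** *There is a law $P$ of $(F,L,K,\alpha,\zeta)$ such that*
$$D(P\|\mu)+H(K|EF)-H(K|L)\le n\ln(1+r)+H_P(K|ZF)-H_P(K|L).$$
*Entropies without a subscript refer to the true protocol.*

Since $H_P(K|ZF)\le\ln M$, the lemma and (2) imply $D(P\|\mu)\le nr+o(n)$. Hence (4) applies with $\delta=r+o(1)$.

Next we bound $H_P(K|JF)$. Write $J=\alpha+w$. Under $P$, the vector $w\sim\mathcal{CN}(0,\nu)$ is independent of $(F,L,K,\alpha)$. Put
$$\lambda_{fk}(\alpha)=\operatorname{tr}[\Pi_{fk}\,\rho_{\rm th}(\sqrt r\,\alpha,b)],\qquad \mu'(f,l,k,\alpha,w)=Q_{fl}(\alpha)\gamma_\nu(w)\lambda_{fk}(\alpha+w).$$
This is a probability density, because it describes the protocol when Bob's signal is prepared from $J$ instead of $\alpha$. Under $\mu'$, the outputs $K$ and $L$ are independent given $(J,F)$. Therefore
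$$\begin{aligned}H_P(K|JF)-H_P(K|L)&\le I_P(K;L|JF)\le D(P_{FLK\alpha w}\|\mu')\\&\le D(P\|\mu)+\mathbb E_P\ln\frac{\lambda_{FK}(\alpha)}{\lambda_{FK}(\alpha+w)} .\end{aligned} \tag{5}$$

The state $\rho_{\rm th}(\sqrt r\,\alpha,b)$ results from amplifying $|\sqrt{r/(1+b)}\,\alpha\rangle$. Hence $e^{r|\alpha|^2/(1+b)}\lambda_{fk}(\alpha)$ is the squared norm of a vector-valued entire function, and its logarithm is subharmonic. The mean value inequality gives, for every $f,k,\alpha$,
$$\mathbb E_w\ln\lambda_{fk}(\alpha+w)\ge\ln\lambda_{fk}(\alpha)-\frac{n\nu r}{1+b}. \tag{6}$$

Combine Lemma 2 with (4)–(6). The term $D(P\|\mu)$ cancels, and (2) gives
$$C\le\ln(1+r)+\frac{(c+2\nu_1)r}{1+b}+\Delta(r). \tag{7}$$

The first term is still too large by a factor $1+b$. To remove this factor, choose $0<b'<b$ and put $G=(1+b)/(1+b')$ and $r'=r/G$. Precede $\mathcal N(r',b',c)$ by pure loss of transmissivity $(1+r')/(1+r)$ in Alice's laboratory. Follow it by an amplifier of gain $G$ in Bob's.

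On a coherent input, this composite channel produces a Gaussian mixture of coherent states with the same mean amplitudes as $\mathcal N(r,b,c)$. Its noise has the following covariances:

- Bob's variance is $Gb'+G-1=b$, as before.
- The covariance between Bob and Eve is $-c\sqrt r$, as before.
- Eve's variance is $c^2r'/b'$, which is at least the original $c^2r/b$.

Channels are determined by their action on coherent states. The composite channel is thus $\mathcal N(r,b,c)$ with extra independent noise for Eve, and every achievable rate remains achievable on it. We may therefore evaluate (7) at $(r',b',c)$.

Take $b'=\nu_1=r^{1/4}$. Then $r'/(1+b')=r/(1+b)$ and $r'=r/(1+b)+O(r^{5/4})$. For the primed parameters, $\epsilon'^2/\nu_1=O(r^{5/4})$ and $r'/N'=O(r^{7/4})$. The three terms of (7) become
$$\frac r{1+b},\qquad\frac{cr}{1+b},\qquad\frac{cr}{1+b},$$
each up to $O(r^{5/4})$. This proves the first expansion in (3).

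**Privacy Analysis for Laser Light:** Let Alice send $|\sqrt{1+r}\,\alpha\rangle$, where $\alpha$ is a function of $(X,F)$. Eve holds $|\alpha-\epsilon\zeta\rangle$. Apply the coherent-state version of (4), with both $P$ and $\mu$ equal to the true law:
$$H(K|EF)\le H(K|JF)+n\Delta(0). \tag{8}$$
Now $J$ is a quantum system, whose state given $(X,F,K)$ is $\rho_{\rm th}(\alpha,\nu)$.

The holder of $J$ will predict Bob's data using the positive unital map
$$\Phi(\Pi)=\int\frac{d^{2n}z}{\pi^n}\,\langle\sqrt r z|\Pi|\sqrt r z\rangle\,\rho_{\rm th}(z,N).$$
It acts mode by mode. Displacing $\Pi$ by $\sqrt r\,\alpha$ displaces $\Phi(\Pi)$ by $\alpha$.

**Lemma 3.** *Let $\{\Pi_y\}$ be any finite POVM on $n$ modes, and let $p_y=\operatorname{tr}[\Pi_y\rho_{\rm th}(0,b)]$. For every integer $j\ge1$,*
$$\sum_yp_y\Big(\ln p_y-\operatorname{tr}[\rho_{\rm th}(0,\nu)\ln\Phi(\Pi_y)]\Big)\le1+n\Theta,$$
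*where*
$$\Theta=\Big(\nu+\frac12+\frac1{3N}\Big)\frac{r+j(1+\nu)/N^2}{(1+b)(1-2^{-j})}.$$

Let $t$ be a partial transcript, or a full transcript followed by $K$. Let $\Pi_t$ be Bob's effect for it, and put
$$\ell(t)=-\operatorname{tr}[\rho_{\rm th}(\alpha,\nu)\ln\Phi(\Pi_t)]\ge0,$$
where $\alpha$ lists the amplitudes sent so far. We claim that
$$H(F|X)\le\mathbb E\,\ell(F), \tag{9}$$
$$H(K|JF)+\mathbb E\,\ell(F)\le\mathbb E\,\ell(F,K), \tag{10}$$
$$\mathbb E\,\ell(F,K)\le H(FK|X)+1+n\Theta. \tag{11}$$

For (9), fix $X$. Initially $\ell=0$. Alice's messages are deterministic and leave $\ell$ unchanged. A transmission also leaves it unchanged, since $\Phi(\Pi\otimes1)=\Phi(\Pi)\otimes1$. When Bob announces $y$ with conditional probability $p_y$, we have $\sum_y\Phi(\Pi_{ty})=\Phi(\Pi_t)$. Operator concavity and monotonicity of the logarithm give
$$\sum_yp_y\,\ell(ty)\ge\ell(t)-\sum_yp_y\ln p_y .$$
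Summing over the rounds proves (9).

Inequality (10) is monotonicity of relative entropy,
$$\sum_kD(\omega_k\|T_k)\ge D\Big(\sum_k\omega_k\Big\|\sum_kT_k\Big),$$
summed over $f$. Here $\omega_k$ is the unnormalized state of $J$ on the event $(f,k)$, and $T_k=\Phi(\Pi_{fk})$. The $T_k$ are bounded but need not have finite trace. To justify the inequality, add a constant $a>0$ to each $T_k$ and compress all operators to at most $d$ photons. As $d\to\infty$, the bounded logarithms converge strongly, and the entropies converge because the energy is finite. Then let $a\downarrow0$ by monotone convergence.

For (11), fix $X$ and displace each $\Pi_{fk}$ by $-\sqrt r\,\alpha(X,f)$. Over the transcripts consistent with $X$, these effects form a POVM. Indeed, they describe displacing each arriving mode by Alice's current signal and then running Bob's strategy. Lemma 3 and the covariance of $\Phi$ give (11).

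Together, (9)–(11) imply $H(K|JF)\le H(K|XF)+1+n\Theta$. Also $H(K|XF)\le H(K|L)$. By (2) and (8),
$$C_{\rm las}\le\Theta+\Delta(0). \tag{12}$$
Take $\nu_1=\sqrt r$ and $j=\lceil\log_2(1/r)\rceil$. Up to $O(r^{3/2})$, we have $\Theta=(c+\frac12)r/(1+b)$ and $\Delta(0)=cr/(1+b)$. This proves the second expansion in (3). ∎

## III. Discussion

To first order at high loss, Bob gains nothing over heterodyne detection by storing light, measuring collectively or interacting with Alice. Alice does gain from nonclassical light, since
$$\lim_{\eta\to0}\frac{C_{\rm las}}{C}=\frac{4n_{\rm th}+1}{4n_{\rm th}+2}\qquad(n_{\rm th}>0).$$

### A. Extensions

The proof covers every $c\ge0$. The case $c=0$ is a pure-loss channel in which Eve collects all the lost light and Bob's receiver adds $b$ trusted noise photons. For every fixed $b>0$, however small, (3) gives
$$C\sim\frac{\eta}{1+b},\qquad C_{\rm las}\sim\frac{\eta}{2(1+b)}.$$
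The Gaussian protocol of [13] is thus optimal to first order among all laser protocols on this channel, including those with arbitrary quantum receivers.

The bounds (7) and (12) hold at every transmissivity and every input power. They also bind against any stronger eavesdropper who can reproduce the one considered here.

### B. Limitations

We have determined only the leading term at high loss and unlimited power. The capacities at a fixed $\eta$ or a fixed photon budget are not determined. The converses assume vanishing error probability.

The remainders are not uniform as $n_{\rm th}\to0$. The predictor in Lemma 3 relies on Bob's classical noise, and we make no claim about $C_{\rm las}$ when that noise is exactly zero.

### C. Communication Model

Ding and Guha argued that private rates can depend sharply on physical details of the eavesdropping model. The thermal environment gives another example, one that needs no infinite-precision feedback.

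If Eve holds its purification, any positive temperature makes the capacity zero at sufficiently high loss. If she holds only the light leaving the beam splitter, the same noise raises the high-loss capacity above the pure-loss limit, by a factor approaching two at high temperature. It pushes Bob's and Eve's amplitudes in opposite directions, which increases Alice's advantage in predicting Bob's data. For $n_{\rm th}>\frac12$, even laser light exceeds $-\ln(1-\eta)$ at sufficiently high loss.

## Appendix A: Proof of Lemma 1

For $a>0$ and $\sigma=\rho_{\rm th}(0,a)$, Cauchy–Schwarz gives
$$|\beta\rangle\langle\beta|\le\langle\beta|\sigma^{-1}|\beta\rangle\,\sigma=(1+a)^ne^{|\beta|^2/a}\sigma .$$
Applying the amplifier of gain $1+sN$ and rescaling $\beta$, we get
$$\rho_{\rm th}(\beta,sN)\le(1+a)^n\exp\Big(\frac{|\beta|^2}{(1+sN)a}\Big)\sigma',$$
where the state $\sigma'$ does not depend on $\beta$.

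Fix $0<t<1/N$ and take $a=stN^2/[(1+sN)(1-tN)]$. Completing the square gives, for every $m\in\mathbb C^n$,
$$\int\gamma_N(\zeta)\,e^{t(2\operatorname{Re}\langle m,\zeta\rangle-|m|^2)}|\sqrt s\zeta\rangle\langle\sqrt s\zeta|\,d^{2n}\zeta=e^{-t(1-tN)|m|^2}\rho_{\rm th}(\sqrt s\,tNm,sN)\le(1+a)^n\sigma' .$$

Let $m(S)$ take finitely many values. Pairing this inequality with the corresponding POVM elements and summing yields
$$\mathbb E_\mu\, e^{t(2\operatorname{Re}\langle m,\zeta\rangle-|m|^2)}\le e^{na}.$$
The variational formula for relative entropy then gives
$$\mathbb E_P\big[2\operatorname{Re}\langle m,\zeta\rangle-|m|^2\big]\le\frac{nsN^2}{(1+sN)(1-tN)}+\frac Dt .$$
Since $D<\infty$, the vector $\zeta$ has finite second moment under $P$. Let $m$ tend to $\mathbb E_P[\zeta|S]$ in $L^2(P)$, and minimize over $t$. ∎

## Appendix B: Proof of Lemma 2

Let $\omega_{flk}$ be Eve's unnormalized state on the event $(f,l,k)$ in the true protocol. Omitted indices are summed over. Let $p(k|l)$ be the true conditional law of $K$ given $L$. Define
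$$\tau_{fk}=\sum_lp(k|l)\,\omega_{flk},\qquad\omega=\bigoplus_{f,k}\omega_{fk},\qquad\sigma=\bigoplus_{f,k}\omega_f,\qquad\tau=\bigoplus_{f,k}\tau_{fk}.$$
Then $D(\omega\|\sigma)=-H(K|EF)$. Data processing gives $D(\omega\|\tau)\le H(K|L)$.

We also have
$$D(\omega\|\sigma)+D(\omega\|\tau)\ge-2\ln\|\sqrt\sigma\sqrt\tau\|_1 .$$
For classical distributions this is Jensen's inequality. The quantum case follows by data processing, because $\|\sqrt\sigma\sqrt\tau\|_1$ is the infimum over measurements of the classical root fidelity [16]. Hence
$$H(K|EF)-H(K|L)\le2\ln\sum_{f,k}\|\sqrt{\omega_f}\sqrt{\tau_{fk}}\|_1 . \tag{13}$$

Fix $(f,k)$ and let $\psi_l$ purify $\rho_{fl}$. Expanding the input in coherent states gives
$$V\psi_l=\Big(\frac{1+r}\pi\Big)^{n/2}\int\psi_{l,\alpha}\otimes|\sqrt r\,\alpha\rangle\otimes|\alpha\rangle\,d^{2n}\alpha,\qquad\|\psi_{l,\alpha}\|^2=Q_{fl}(\alpha).$$
A purification $\Psi$ of $\tau_{fk}$ is obtained by storing $(l,\zeta)$ in orthogonal registers. Its $(l,\zeta)$ component is
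$$\sqrt{p(k|l)\gamma_N(\zeta)}\Big(\frac{1+r}\pi\Big)^{n/2}\int e^{i\phi(\alpha,\zeta)}\,\psi_{l,\alpha}\otimes\sqrt{\Pi_{fk}}\,|\sqrt r(\alpha+\zeta)\rangle\otimes|\alpha-\epsilon\zeta\rangle\,d^{2n}\alpha,$$
where the phase $\phi$ comes from the displacements.

Take the inner product of $\Psi$ with any purification of $\omega_f$. Substitute $z=\alpha-\epsilon\zeta$. For each fixed $z$, apply Cauchy–Schwarz over $(l,\zeta)$ and all systems other than $E$. By Uhlmann's theorem,
$$\|\sqrt{\omega_f}\sqrt{\tau_{fk}}\|_1\le(1+r)^{n/2}\int\sqrt{q_f(z)\,m_{fk}(z)}\,d^{2n}z,$$
where
$$q_f(z)=\frac{\langle z|\omega_f|z\rangle}{\pi^n},\qquad m_{fk}(z)=\sum_lp(k|l)\int\mu(f,l,k,z+\epsilon\zeta,\zeta)\,d^{2n}\zeta .$$

Put $s_f=\sum_k\sqrt{m_{fk}}$ and $\Gamma=\sum_f\int s_f^2\le M$. Since $\sum_f\int q_f=1$, another application of Cauchy–Schwarz turns (13) into
$$H(K|EF)-H(K|L)\le n\ln(1+r)+\ln\Gamma . \tag{14}$$
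In particular, $\Gamma>0$.

Define $P$ by
$$\frac{dP}{d\mu}=\frac{p(k|l)\,s_f(z)}{\Gamma\sqrt{m_{fk}(z)}},$$
with value zero where $m_{fk}(z)=0$. Its $(F,K,Z)$ marginal is $s_f\sqrt{m_{fk}}/\Gamma$. Thus $P$ is a probability law, and $P(k|f,z)=\sqrt{m_{fk}}/s_f$. It follows that
$$D(P\|\mu)=\mathbb E_P\ln p(K|L)+H_P(K|ZF)-\ln\Gamma\le H_P(K|ZF)-H_P(K|L)-\ln\Gamma .$$
Adding (14) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Write $\langle A\rangle=\operatorname{tr}[\rho_{\rm th}(0,\nu)A]$, on any number of modes. Put
$$v=1+\nu,\qquad h=\frac v{N^2},\qquad\kappa=\frac1N-\ln\Big(1+\frac1N\Big)\ge0 .$$
Then $\frac1{2N^2}-\frac1{3N^3}\le\kappa\le\frac1{2N^2}$.

We use operator monotonicity and concavity of the logarithm, including the inequality $\ln(U^\dagger AU)\ge U^\dagger(\ln A)U$ for an isometry $U$ [17]. These extend to noninvertible positive operators by monotone convergence.

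Let $G_\zeta=N^ne^{|\zeta|^2/N}\rho_{\rm th}(\zeta,N)$. It is a product over modes, and for one mode
$$G_z=\int\frac{d^2\xi}\pi\,e^{(2\operatorname{Re}\bar z\xi-|\xi|^2)/N}|\xi\rangle\langle\xi|,\qquad\langle\ln G_z\rangle=\kappa|z|^2-v\ln\Big(1+\frac1N\Big). \tag{15}$$
For a law $q$ with density at most a constant times $\gamma_N$, define the concave functional
$$\Lambda(q)=\Big\langle\ln\int G_\zeta\,q(d\zeta)\Big\rangle .$$

Let $Y$ be the outcome of $\{\Pi_y\}$ on $|\sqrt r\,\zeta\rangle$, where $\zeta\sim\mathcal{CN}(0,N)$. Let $q_y$ be the posterior law of $\zeta$. Then $\Phi(\Pi_y)=p_y\int G_\zeta\,q_y(d\zeta)$. The quantity to be bounded is therefore $\mathcal R=-\mathbb E\Lambda(q_Y)$.

We first show that, if $q$ has mean $m$, then
$$\Lambda(q)\ge-\frac{nv}N+h\operatorname{mmse}_q(\zeta|O_h)+\kappa|m|^2-1 . \tag{16}$$

By a unitary mixing of the modes, assume that $m$ lies in the first mode, and write $\zeta=(\zeta_1,\zeta')$. Apply the first formula of (15) to the other $n-1$ modes. The isometry inequality, for the coherent-state transform of those modes, gives
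$$\Lambda(q)\ge\mathbb E\langle\ln A(\xi)\rangle,\qquad A(\xi)=\int e^{(2\operatorname{Re}\langle\zeta',\xi\rangle-|\xi|^2)/N}G_{\zeta_1}\,q(d\zeta),$$
where $\xi\sim\mathcal{CN}(0,v)$ in $\mathbb C^{n-1}$.

Let $q'$ have finite second moment and finite $D(q'\|q)$. Changing measure to $q'$ and using concavity with the second formula of (15), we find
$$\langle\ln A(\xi)\rangle\ge\mathbb E_{q'}\Big[\frac{2\operatorname{Re}\langle\zeta',\xi\rangle-|\xi|^2-v}N+\kappa|\zeta_1|^2\Big]-D(q'\|q). \tag{17}$$

To choose $q'$, draw $\zeta\sim q$ and let $\xi^*$ be $(v/N)\zeta'$ plus independent $\mathcal{CN}(0,v)$ noise. Let $d$ be the relative entropy of the law of $\xi^*$ with respect to $\mathcal{CN}(0,v)$. Then
$$I(\zeta;\xi^*)=h\,\mathbb E|\zeta'|^2-d .$$
Talagrand's inequality [18] states that $W_2^2\le2\sigma^2D$ relative to a real Gaussian with covariance $\sigma^2I$, where $W_2$ is the quadratic Wasserstein distance. It supplies a coupling with $\mathbb E|\xi-\xi^*|^2\le vd$. Take $\xi$ independent of $\zeta$ given $\xi^*$.

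With $\hat\zeta=\mathbb E[\zeta'|\xi^*]$, Cauchy–Schwarz gives
$$\frac2N\operatorname{Re}\mathbb E\langle\hat\zeta,\xi\rangle\ge2h\,\mathbb E|\zeta'|^2-2\sqrt{hd\,\mathbb E|\hat\zeta|^2}\ge2h\,\mathbb E|\zeta'|^2-h\,\mathbb E|\hat\zeta|^2-d .$$
Use (17) with $q'$ the law of $\zeta$ given $\xi^*$, and average. The terms $d$ cancel, leaving
$$\Lambda(q)\ge-\frac{nv}N+h\operatorname{mmse}_q(\zeta'|\xi^*)+\kappa\,\mathbb E|\zeta_1|^2 .$$
Up to scale, $\xi^*$ consists of the last $n-1$ coordinates of $O_h$. The first coordinate contributes at most $1/h$ to $\operatorname{mmse}_q(\zeta|O_h)$. Since also $\mathbb E|\zeta_1|^2\ge|m|^2$, this proves (16).

We now refine the posterior by a little Gaussian side information, in the spirit of [19]. Let $B(u)=\mathbb E|\mathbb E[\zeta|Y,O_u]|^2$. Apply (16) to the posterior given $(Y,O_u)$ and use concavity of $\Lambda$. Independent observations of precisions $u$ and $h$ combine into one of precision $u+h$, so the average mmse in (16) is $nN-B(u+h)$. Since $hN=v/N$, we obtain
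$$\mathcal R-1\le hB(u+h)-\kappa B(u)\qquad(u\ge0).$$

Take $u=(j-1-i)h$, multiply by $(\kappa/h)^i$, and sum over $i=0,\dots,j-1$. The right side telescopes to at most $hB(jh)$. As $\kappa/h\le\frac12$, it follows that
$$\mathcal R-1\le\frac{(h-\kappa)B(jh)}{1-2^{-j}} .$$
Finally, Lemma 1 with $D=0$ gives $B(jh)\le nN^2(r+jh)/(1+b)$, and $(h-\kappa)N^2\le\nu+\frac12+\frac1{3N}$. Hence $\mathcal R\le1+n\Theta$. ∎
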